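# A Short Proof of the Sample Bound for Data-driven Joint Pricing and Inventory Control

Claude

*Autonomous unpublished manuscript*

*Subject classifications:* dynamic programming; inventory/production: approximations, pricing; sample complexity

## 1. Abstract

We give a short proof of the main theorem of Truong and Roundy. The theorem bounds the number of samples needed to solve a finite-horizon pricing and inventory problem when the dependence of demand on price is unknown. The proof rests on one construction, a penalized convex hull of all the estimates collected in a period. Whatever the estimates are, this hull yields a concave, nonincreasing, Lipschitz function and a feasible policy. Two inequalities then bound both the error of the function and the loss of the policy. The assumptions, the oracle and the sample bound are those of the original theorem. The only outside result used is Hoeffding's inequality.

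## 2. Introduction

A seller who sets both prices and stock levels seldom knows how demand responds to price, but may be able to sample that response. Truong and Roundy showed that, when profit is concave, polynomially many samples suffice to solve the multi-period problem to any accuracy, with no parametric model of demand. Their main theorem (their Theorem 4) concerns one step of backward induction. From an approximation of next period's value function, it produces a concave approximation of this period's, and the errors and failure probabilities merely add. Their Theorem 5 sums the cost over the horizon.

In this paper, we prove both results by a simpler argument. Truong and Roundy state them for their ICP Algorithm. We obtain the same guarantees for a pared-down version of it, which we call the Hull Algorithm. The overall plan is theirs: work backward in time, search over the price at each inventory level, and restore concavity with a convex hull.

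When the demand distribution is known, the structure of the optimal policy is classical; see Federgruen and Heching (1999). Sample bounds for inventory control without pricing are given by Levi et al. (2007), Cheung and Simchi-Levi (2019) and Halman (2020), and lower bounds by Qin et al. (2026). With pricing, Qin et al. (2022) use previously collected data and assume that the demand function is generalized linear or is a combination of known candidates. Chen et al. (2019) bound the regret of learning while selling. These papers work in other models, and we know of no second proof of the theorem considered here.

The original proof passes through twelve preliminary results. Six of them (Lemmas 1–4 and Theorems 1–2) analyze a noisy golden-section search. These can now be replaced by a short lemma of Cohen et al. (2016), and we claim no novelty for doing so. The other six (Theorem 3 and Lemmas 5–9, three of them stated without proof) concern the dynamic program, and that replacement leaves them in place.

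Our simplification is in this second part, and it borrows a device from multi-stage stochastic programming. Philpott et al. (2013) approximate a value function by the convex hull of evaluated points and bound the cost of the resulting policy. Baucke et al. (2017) and Zhang and Sun (2022) combine such approximations with a Lipschitz bound or penalty. In those works the model is known. We apply the device to noisy estimates, keep the price as a coordinate of the hull, and let a one-sided penalty stand in for the ordering constraint. This has three effects.

1. The original proof derives the Lipschitz constants of an approximation from its closeness to the true value function, so the sample sizes of each round are justified by the success of earlier rounds. Here these constants hold for any data, and that step disappears.
2. The original proof maintains two families of confidence intervals, a running maximizer and a stopping rule, and shows that a hull passes through the intervals. We need only the fact that a convex set containing some points contains their hull.
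3. The original proof bounds the error in the value functions. Our two inequalities also bound the profit that the computed policy earns.

Section 3 states the model, and Section 4 describes the search over prices. Section 5 presents the algorithm and the main theorem, and Section 6 concludes. Proofs not given in the text appear in full in the Appendix.

## 3. The Model

In this section, we recall the model of Truong and Roundy and fix notation.

In period $t=1,\dots,T$, the seller observes the inventory position $x$, raises it to a level $y\ge x$, and picks a price $r\in[0,\bar r]$. The demand is $D_t(r,\xi_t)$, where the $\xi_t$ are independent. The seller earns $f_t(y,r,D_t(r,\xi_t))$, and the next position is $y-D_t(r,\xi_t)$. For a function $u$ of the next position, write

$$
G_t^u(y,r,\xi)=f_t\big(y,r,D_t(r,\xi)\big)+u\big(y-D_t(r,\xi)\big),\qquad Q_t^u(y,r)=E\big[G_t^u(y,r,\xi_t)\big]. \tag{1}
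$$

The value functions are $v_{T+1}=0$ and

$$
v_t(x)=\max_{y\ge x,\;0\le r\le\bar r}Q_t^{v_{t+1}}(y,r), \tag{2}
$$

where, as in the original, the maxima are taken to exist.

The functions $f_t$ and $D_t$ and the law of $\xi_t$ are unknown. A *sample* at $(t,y,r)$ reveals the profit and the demand for a fresh, independent copy of $\xi_t$. We use it only to evaluate $G_t^u(y,r,\xi_t)$ for a known $u$, as the ICP Algorithm does.

**Assumption 1.** For fixed $\xi$, the demand $D_t(r,\xi)$ is concave in $r$. For fixed $r$, it lies almost surely in an interval of length $\lambda$.

**Assumption 2.** For fixed $\xi$, the profit $f_t(y,r,D_t(r,\xi))$ is concave in $(y,r)$. The function $f_t(y,r,d)$ has Lipschitz constants $\kappa_y,\kappa_r,\kappa_d$ in its three arguments, and $D_t(r,\xi)$ has Lipschitz constant $\kappa_D$ in $r$.

We set
$$
\kappa=(\kappa_y+\kappa_r+\kappa_d)\max(1,\kappa_D),\qquad L_t=(T-t+1)\kappa_y .
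$$

Truong and Roundy also assume that every policy of interest keeps the inventory, before and after ordering, in a known finite set $X$ of integers. We need this only for an optimal policy.

**Assumption 3.** For each $t$ and $x\in X$, the maximum in (2) is attained at some $(y^*,r^*)$ with $y^*\in X$ and $y^*-D_t(r^*,\xi_t)\in X$ almost surely.

## 4. Maximizing a Concave Function from Noisy Values: the Trisection Search

In this section, we describe the search that will be run over the price at each inventory level.

Noisy search in one dimension is studied by Agarwal et al. (2013) and Bachoc et al. (2022), and Carpentier et al. (2026) obtain the sharp rate. Plain trisection suffices here. Lemma 1 is a form of Lemma 33 in the arXiv version of Cohen et al. (2016), and we include its proof to keep the paper self-contained.

**Trisection Search**

**Input:** An integer $K\ge1$ and a way to estimate a function $F$ on $[0,\bar r]$.

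**Output:** $2K$ probe points and their estimates.

**Algorithm:** Start with $[a,b]=[0,\bar r]$ and repeat $K$ times:

1. Obtain estimates $m_1,m_2$ of $F$ at $r_1=(2a+b)/3$ and $r_2=(a+2b)/3$.
2. If $m_1\ge m_2$, set $b\leftarrow r_2$. Otherwise set $a\leftarrow r_1$.

**Lemma 1.** *Let $F$ be concave and $\Lambda$-Lipschitz, with $\Lambda\bar r(2/3)^K\le\eta$. If every estimate is within $\eta$ of the true value, then the largest estimate $\hat m$ satisfies $F(r)\le\hat m+3\eta$ for all $r\in[0,\bar r]$.*

## 5. Multi-Period Inventory and Pricing: the Hull Algorithm

In this section, we define the penalized hull, state the algorithm, and derive its guarantees.

Call a function $\mathbb R\to\mathbb R$ *$t$-regular* if it is concave, nonincreasing and $L_t$-Lipschitz. Let $S$ be a nonempty set of triples $(y,r,m)$, each consisting of a level, a price and a value. Define

$$
\Phi_tS(x)=\sup\big\{\,m-L_t(x-y)^+ \;:\; (y,r,m)\in\operatorname{conv}S\,\big\},\qquad x\in\mathbb R. \tag{3}
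$$

In words, the seller may mix the triples and may violate the constraint $y\ge x$, at a charge of $L_t$ per unit. For finite $S$, this is a linear program and the supremum is attained.

**Lemma 2.**

*(i) If $\Phi_tS$ is finite-valued, it is $t$-regular.*

*(ii) Let $u$ be $(t+1)$-regular. Then $G_t^u(y,r,\xi_t)$ lies almost surely in an interval of length $T\kappa\lambda$ for each $(y,r)$. Moreover, $Q_t^u$ is concave, $T\kappa$-Lipschitz in $r$, and $L_t$-Lipschitz in $y$. In particular,*

$$
Q_t^u(y,r)-L_t(x-y)^+\le Q_t^u\big(\max(x,y),r\big). \tag{4}
$$

*(iii) The value function $v_t$ is $t$-regular.*

**Hull Algorithm** (one period $t$)

**Input:** $\eta>0$, $q\in(0,1)$, and a $(t+1)$-regular function $u$.

**Output:** A $t$-regular function $u_t$ and a decision rule $\pi_t$.

**Algorithm:** Let $K$ and $N$ be the least positive integers with
$$
T\kappa\bar r\,(2/3)^K\le\eta,\qquad N\ge\frac{(T\kappa\lambda)^2}{2\eta^2}\ln\frac{4K|X|}{q}.
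$$

1. For each $y\in X$, run the Trisection Search on $Q_t^u(y,\cdot)$. At a probe $r$, let the estimate $m$ be the average of $G_t^u(y,r,\xi_t)$ over $N$ new samples. Collect all the triples $(y,r,m)$ in a set $S$.
2. Return $u_t=\Phi_tS$ and $\pi_t(x)=(\max(x,y),r)$, where $(y,r,m)$ is the lexicographically smallest maximizer in (3).

The algorithm draws exactly $2K|X|N$ samples. Whatever they are, $\pi_t$ is feasible, and $u_t$ is $t$-regular by Lemma 2(i).

The next lemma says that the decision $\pi_t(x)$ earns nearly $u_t(x)$, and that no feasible decision with a level in $X$ earns much more.

**Lemma 3.** *With probability at least $1-q$, the following hold for all real $x$:*

$$
u_t(x)\le Q_t^u(\pi_t(x))+\eta, \tag{5}
$$

$$
u_t(x)\ge Q_t^u(y,r)-3\eta\qquad\text{for all }y\in X\text{ with }y\ge x\text{ and all }r\in[0,\bar r]. \tag{6}
$$

We can now state the main theorem, which is Theorem 4 of Truong and Roundy. Their statement requires the given approximation $w$ to be concave; ours does not.

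**Theorem 1.** *Let $\delta,\delta'>0$ and $p,p'\in(0,1)$. Let $w$ be a possibly random function on $X$ with*
$$
P\big[\,|v_{t+1}(x)-w(x)|<\delta\ \ \forall x\in X\,\big]\ge1-p .
$$
*Run the Hull Algorithm with $\eta=\delta'/4$, $q=p'$ and $u=\Phi_{t+1}\{(y,0,w(y)):y\in X\}$, where the price $0$ is a placeholder. The output $u_t$ is concave and satisfies*
$$
P\big[\,|v_t(x)-u_t(x)|<\delta+\delta'\ \ \forall x\in X\,\big]\ge1-p-p' .
$$
*The number of samples is*

$$
O\!\left(\frac{|X|\lambda^2T^2\kappa^2}{(\delta')^2}\,\log\frac{\bar rT\kappa}{\delta'}\,\log\frac{\bar r|X|T\kappa}{p'\delta'}\right). \tag{7}
$$

In (7), the ratios $\lambda T\kappa/\delta'$ and $\bar rT\kappa/\delta'$ are read as at least 2. Some such convention is implicit in the original, since the expression can otherwise be zero or negative.

Running the algorithm over the whole horizon gives their Theorem 5. Let $J_t(x)$ be the expected profit of the policy $(\pi_t,\dots,\pi_T)$ from position $x$. Thus $J_{T+1}=0$ and $J_t(x)=Q_t^{J_{t+1}}(\pi_t(x))\le v_t(x)$.

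**Theorem 2.** *Let $\delta>0$ and $p\in(0,1)$. Set $u_{T+1}=0$. For $t=T,\dots,1$, run the Hull Algorithm with $\eta=\delta/(4T)$, $q=p/T$ and $u=u_{t+1}$. With probability at least $1-p$,*
$$
|v_t(x)-u_t(x)|<\delta\quad\text{and}\quad J_t(x)\ge v_t(x)-\delta\qquad\text{for all }t\text{ and all }x\in X .
$$
*The number of samples is $T$ times (7), with $\delta'=\delta/T$ and $p'=p/T$.*

**Proof.** Each input $u_{t+1}$ is $(t+1)$-regular. By Lemma 3 and a union bound, (5) and (6) hold in all periods with probability at least $1-p$. Assume that they do, and write $n=T-t+1$. We claim that
$$
u_t\le J_t+n\eta\ \text{ on }\mathbb R,\qquad u_t\ge v_t-3n\eta\ \text{ on }X .
$$
Both hold at $T+1$. Suppose they hold at $t+1$. For real $x$, (5) gives
$$
u_t(x)\le Q_t^{u_{t+1}}(\pi_t(x))+\eta\le Q_t^{J_{t+1}}(\pi_t(x))+n\eta=J_t(x)+n\eta .
$$
For $x\in X$ and $(y^*,r^*)$ as in Assumption 3, (6) gives
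$$
u_t(x)\ge Q_t^{u_{t+1}}(y^*,r^*)-3\eta\ge Q_t^{v_{t+1}}(y^*,r^*)-3n\eta=v_t(x)-3n\eta .
$$
This proves the claim. The theorem follows because $J_t\le v_t$ and $4n\eta\le\delta$. □

For small tolerances, say $\delta\le\kappa\min(\lambda,\bar r)/2$, the extra powers of $T$ inside the logarithms affect only the constant. The total is then the expression given by Truong and Roundy,
$$
O\!\left(\frac{|X|T^5\kappa^2\lambda^2}{\delta^2}\,\log\frac{\bar rT\kappa}{\delta}\,\log\frac{\bar rT\kappa|X|}{p\delta}\right).
$$

Like the ICP Algorithm, the Hull Algorithm returns a base-stock policy with its base-stock level in $X$. Among the triples of $S$ with the largest estimate, let $(y^\circ,r^\circ,m^\circ)$ be lexicographically smallest. For $x\le y^\circ$, this triple is the chosen maximizer in (3), so $\pi_t(x)=(y^\circ,r^\circ)$. For $x>y^\circ$, a maximizer with $y>x$ can be moved toward this triple until $y=x$ without lowering the objective. The chosen maximizer therefore has $y\le x$, and nothing is ordered.

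Truong and Roundy remark that their method extends, with changes to the algorithm and proofs, to capacities and minimum order quantities when demand is linear in price. Here the extension is a substitution. Suppose that $y-x$ must lie in a closed interval $A_t$, and that Assumption 3 holds for the constrained problem. Replace the condition $y\ge x$ by $y\in x+A_t$, the term $(x-y)^+$ by the distance from $y$ to $x+A_t$, and $\max(x,y)$ by the point of $x+A_t$ nearest to $y$. Drop "nonincreasing" from the definition of regularity, since $u(y-D_t(r,\xi))$ is now concave for every concave $u$. The new penalty is still convex in $(x,y)$ and 1-Lipschitz in $x$, so Lemmas 2 and 3 and Theorem 2 hold with the same proofs.

## 6. Conclusion

The sample bound of Truong and Roundy follows from two one-sided facts. The search ensures that some estimate at each level is nearly as high as the best true value there. Concavity ensures that no mixture of the estimates is much higher than the true value of the mixed decision. Formula (3) turns these facts into a value function and a policy, and it gives the next round an input of the required shape whatever the samples were. In particular, the proof of Theorem 2 makes no use of the concavity or Lipschitz continuity of the true value functions.

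## Appendix. Technical Proofs

**Proof of Lemma 1.** The final interval has length $\bar r(2/3)^K$, and one of its endpoints is a probe. Hence $F\le\hat m+2\eta$ on it. Any other point $r$ was discarded in some round. By symmetry, suppose that $m_1\ge m_2$ in that round. Then $F(r_2)-F(r_1)\le2\eta$, and $r=r_2+\theta(r_2-r_1)$ for some $\theta\in(0,1]$. By concavity,
$$
F(r)\le F(r_2)+\theta\big(F(r_2)-F(r_1)\big)\le(\hat m+\eta)+2\eta. \qquad\square
$$

**Proof of Lemma 2.** (i) The expression $m-L_t(x-y)^+$ is nonincreasing and $L_t$-Lipschitz in $x$, and a supremum preserves both properties. It is also jointly concave in $(x,y,r,m)$, so its supremum over a convex set of triples is concave in $x$.

(ii) The function $y-D_t(r,\xi)$ is convex in $(y,r)$, and $u$ is concave and nonincreasing. Their composition is therefore concave, and by Assumption 2 so are $G_t^u(\cdot,\cdot,\xi)$ and $Q_t^u$.

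The function $f_t(y,r,d)+u(y-d)$ has Lipschitz constants $\kappa_y+L_{t+1}=L_t$ in $y$, $\kappa_r$ in $r$, and $\kappa_d+L_{t+1}$ in $d$. After substituting $d=D_t(r,\xi_t)$, the constant in $r$ is at most $\kappa_r+(\kappa_d+L_{t+1})\kappa_D\le T\kappa$. For fixed $(y,r)$, the range has length at most $(\kappa_d+L_{t+1})\lambda\le T\kappa\lambda$. Inequality (4) holds because $\max(x,y)-y=(x-y)^+$.

(iii) The function $v_{T+1}=0$ is $(T+1)$-regular. If $v_{t+1}$ is $(t+1)$-regular, then $S=\{(y,r,m):m\le Q_t^{v_{t+1}}(y,r)\}$ is convex by (ii). Restricting (3) to $y\ge x$ gives $\Phi_tS\ge v_t$, and (4) gives $\Phi_tS\le v_t$. So $v_t=\Phi_tS$, which is $t$-regular by (i). □

**Proof of Lemma 3.** By the inequality of Hoeffding (1963), the average of $N$ independent copies of a random variable confined to an interval of length $M$ misses its mean by more than $\eta$ with probability at most $2\exp(-2N\eta^2/M^2)$.

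Condition on everything that precedes a probe. This fixes $u$, $y$ and $r$, and by Lemma 2(ii) we may take $M=T\kappa\lambda$. The estimate therefore misses by more than $\eta$ with probability at most $q/(2K|X|)$. There are $2K|X|$ probes, so with probability at least $1-q$,
$$
|m-Q_t^u(y,r)|\le\eta\qquad\text{for all }(y,r,m)\in S .
$$
Assume that this is so.

The set $\{(y,r,m):m\le Q_t^u(y,r)+\eta\}$ is convex and contains $S$, so it contains $\operatorname{conv}S$. At the maximizer that defines $\pi_t(x)$, inequality (4) now gives
$$
u_t(x)=m-L_t(x-y)^+\le Q_t^u(y,r)-L_t(x-y)^++\eta\le Q_t^u(\pi_t(x))+\eta ,
$$
which is (5).

Next, let $y\in X$ with $y\ge x$. By Lemma 1 with $\Lambda=T\kappa$, some triple $(y,\hat r,\hat m)\in S$ has $\hat m\ge Q_t^u(y,r)-3\eta$ for all $r$. This triple incurs no penalty in (3), so $u_t(x)\ge\hat m$, which gives (6). □

**Proof of Theorem 1.** The input $u$ is $(t+1)$-regular by Lemma 2(i), so Lemma 3 applies. With probability at least $1-p-p'$, we have (5), (6) and $|v_{t+1}-w|<\delta$ on $X$. Assume all three.

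Since $v_{t+1}$ is concave, every triple in the hull that defines $u$ satisfies $m\le v_{t+1}(y)+\delta$. Since $v_{t+1}$ is nonincreasing and $L_{t+1}$-Lipschitz, $v_{t+1}(y)-L_{t+1}(x-y)^+\le v_{t+1}(x)$. Hence $u\le v_{t+1}+\delta$ on $\mathbb R$. Also, $u\ge w\ge v_{t+1}-\delta$ on $X$.

For $x\in X$ and $(y^*,r^*)$ as in Assumption 3, it follows that
$$
\begin{aligned}
u_t(x)&\le Q_t^u(\pi_t(x))+\eta\le Q_t^{v_{t+1}}(\pi_t(x))+\delta+\eta\le v_t(x)+\delta+\eta,\\
u_t(x)&\ge Q_t^u(y^*,r^*)-3\eta\ge Q_t^{v_{t+1}}(y^*,r^*)-\delta-3\eta=v_t(x)-\delta-3\eta .
\end{aligned}
$$
As $3\eta<\delta'$, this is the required accuracy. Finally,
$$
K=O\Big(\log\frac{\bar rT\kappa}{\delta'}\Big),\qquad N=O\Big(\frac{\lambda^2T^2\kappa^2}{(\delta')^2}\log\frac{4K|X|}{p'}\Big).
$$
Using $K=O(\bar rT\kappa/\delta')$ inside the last logarithm shows that $2K|X|N$ is bounded by (7). □

## References

Agarwal, A., D. P. Foster, D. Hsu, S. M. Kakade, A. Rakhlin. 2013. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23(1) 213–240.

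Bachoc, F., T. Cesari, R. Colomboni, A. Paudice. 2022. A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv:2208.06720.

Baucke, R., A. Downward, G. Zakeri. 2017. A deterministic algorithm for solving multistage stochastic programming problems. Preprint, Optimization Online.

Carpentier, A., C. Rouyer, A. Tsybakov, A. Akhavan. 2026. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

Chen, B., X. Chao, H.-S. Ahn. 2019. Coordinating pricing and inventory replenishment with nonparametric demand learning. *Oper. Res.* 67(4) 1035–1052.

Cheung, W. C., D. Simchi-Levi. 2019. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Math. Oper. Res.* 44(2) 668–692.

Cohen, M. B., Y. T. Lee, G. Miller, J. Pachocki, A. Sidford. 2016. Geometric median in nearly linear time. *Proc. 48th ACM Symposium on Theory of Computing*. Full version arXiv:1606.05225, Appendix E.3.

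Federgruen, A., A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Oper. Res.* 47(3) 454–475.

Halman, N. 2020. Provably near-optimal approximation schemes for implicit stochastic and sample-based dynamic programs. *INFORMS J. Comput.* 32(4) 1157–1181.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301) 13–30.

Levi, R., R. O. Roundy, D. B. Shmoys. 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* 32(4) 821–839.

Philpott, A., V. de Matos, E. Finardi. 2013. On solving multistage stochastic programs with coherent risk measures. *Oper. Res.* 61(4) 957–970.

Qin, H., D. Simchi-Levi, L. Wang. 2022. Data-driven approximation schemes for joint pricing and inventory control models. *Management Sci.* 68(9) 6591–6609.

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

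Truong, V.-A., R. O. Roundy. Data-driven approximation for joint pricing and inventory-control. Manuscript, School of ORIE, Cornell University.

Zhang, S., X. A. Sun. 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Programming* 196 935–985.
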